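# Asymptotic Normality of Two-Stage Sieve Estimators under Nonclassical Measurement Errors: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song (2011) estimates a conditional moment model with a mismeasured regressor by sieve maximum likelihood followed by sieve minimum distance. His main theorem states root-$n$ normal limits for both stages. We show that the theorem is incorrect as printed, and we give a short proof of a corrected version. Our counterexample satisfies his hypotheses, with compact subclasses of his Hölder classes as parameter spaces. In it, the second-stage variance differs from the stated one, and for some permitted sieve dimensions the first stage is not root-$n$ consistent. Adding undersmoothing, convexity and a local moment bound restores the stated first-stage limit. Further smoothness, interiority and Riesz representer conditions give a second-stage normal limit with a different variance. Given identification, the proof needs two lemmas and two textbook empirical process bounds.

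**Key Words:** Conditional moment restrictions, method of sieves, nonclassical measurement error, two-stage estimation, undersmoothing

## 1 Introduction

This paper concerns the model

$$E[\rho(Y_1,Y_2,X_1,\alpha_0)\mid X]=0,\qquad \alpha_0=(\theta_0,h_0),\quad X=(X_1,X_2),\tag{1}$$

where $\theta_0$ is finite dimensional, $h_0$ is an unknown function, and $Y_2$ is seen only through a noisy measurement $Y_2^*$. For observed $Y_2$, Newey and Powell (2003) prove consistency of a sieve minimum distance estimator, and Ai and Chen (2003) derive its limit distribution. Hu and Schennach (2008) identify the distribution of a latent regressor from an instrument and estimate it by sieve maximum likelihood.

Song (2011) combines the two procedures. His Theorem 5.1 asserts that (i) the parametric part $\hat\phi$ of the first stage is asymptotically normal, with the inverse efficient information as its variance, and (ii) $\hat\theta$ is asymptotically normal, with the variance that Ai and Chen obtain when $Y_2$ is observed. His proof uses seven lemmas and refers to the main theorems of Ai and Chen and of Hu and Schennach. We mark his statements with the prefix S, as in Theorem S5.1. All our claims concern the version of January 27, 2011. We have not examined the text of the later journal article, Song (2015).

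**We do not prove Theorem S5.1 as printed, because it is false** under the reading of its hypotheses given in Section 2. In the example of Section 5, the asymptotic variance of $\hat\theta$ is at most 17, while the printed formula gives at least 24. For some permitted sieve dimensions, the same example has $\sqrt n(\hat\phi-\phi_0)\to-\infty$ in probability. A separate argument shows that other choices of parameter space cannot rescue the printed second-stage variance.

Our main result is a corrected theorem with a short proof. Part (i) keeps Song's conclusion. It adds convexity, a local moment bound and an undersmoothing condition, and it drops his fourth-derivative assumption. Part (ii) also needs smoothness in the first-stage parameter, interiority and a Riesz representer, and it has a different variance.

Three observations shorten the argument.

1. Song's conditions make the first-stage sieve small and control its ill-posedness. A parametric maximal inequality therefore gives a rate in the strong norm.
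2. The score has mean zero under its own parameter. This bounds the likelihood remainder using only two derivatives.
3. The second stage is a least squares problem whose residual is $o_p(n^{-1/4})$. Its rate follows from one comparison of criteria, and its first-order condition expresses $\hat\theta-\theta_0$ as an approximately linear functional of the first-stage error.

One expansion for linear functionals then yields both limits.

The ingredients have precedents. Perturbing a sieve estimator toward a Riesz representer is due to Shen (1997), and our second-stage norm and first-order condition follow Ai and Chen (2003). The score identity is used as in Murphy and van der Vaart (2000). Comparing two norms on a sieve follows Blundell, Chen and Kristensen (2007). The effect of a first stage on the variance, and the role of an $n^{-1/4}$ rate in a strong norm, are familiar from Newey (1994) and Chen, Linton and Van Keilegom (2003). The closest general theory is that of Hahn, Liao and Ridder (2018) for two-step sieve M estimation. Escanciano and Gazzei (2026) treat first-step corrections for conditional distributions of observed variables.

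Section 2 defines the estimators. Sections 3 and 4 give convergence rates and limit distributions, Section 5 gives the counterexamples, and Section 6 concludes. Proofs are in the Mathematical Appendix.

## 2 Two-Stage Estimation

An observation is $D=(Y_1,Y_2^*,X)$. The first-stage parameter is $\beta=(\phi,\eta,f_1,f_2)\in\mathcal B=\Phi\times\mathcal M\times\mathcal F_1\times\mathcal F_2$. It determines

$$f_\beta(y_1,y_2^*\mid x)=\int g(y_1\mid y_2,x_1;\phi,\eta)\,f_1(y_2^*\mid y_2,x_1)\,f_2(y_2\mid x)\,dy_2,$$

$$m(x,\alpha,\beta)=\iint\rho(y_1,y_2,x_1,\alpha)\,g(y_1\mid y_2,x_1;\phi,\eta)\,f_2(y_2\mid x)\,d\mu(y_1)\,dy_2,$$

where $g$ is a specified model for the outcome density and $\alpha\in\mathcal A=\Theta\times\mathcal H$.

Let $P_\beta$ be the law of $D$ under $f_\beta$ and the true law of $X$. Put $P=P_{\beta_0}$, and let $P_n$ be the empirical measure. The norms of $L^2(P)$ and $L^2(P_n)$ are $\|\cdot\|_2$ and $\|\cdot\|_n$. Write $\ell_\beta=\ln f_\beta$, $m(\alpha)=m(\cdot,\alpha,\beta_0)$ and $\hat m(\alpha)=m(\cdot,\alpha,\hat\beta)$. For sieves $\mathcal B_n\subset\mathcal B$ and $\mathcal A_n\subset\mathcal A$, the estimators are

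$$\hat\beta\in\arg\max_{\mathcal B_n}P_n\ell_\beta,\qquad \hat\alpha\in\arg\min_{\mathcal A_n}P_n\{\hat m(\alpha)'\hat\Sigma^{-1}\hat m(\alpha)\},$$

where $\hat\Sigma(x)$ estimates a weight matrix $\Sigma(x)$.

Each parameter space carries a strong norm $\|\cdot\|_s$. On $\mathcal B$ it is the Euclidean norm of $\phi$ plus weighted supremum norms of the functions. Dots denote directional derivatives. Let $s_\beta[u]=\dot f_\beta[u]/f_\beta$ and $s_0=s_{\beta_0}$. Let $\dot m_\alpha[u]$ be the derivative of $m(\alpha)$, with $\dot m_0=\dot m_{\alpha_0}$. The weak norms are given by

$$\langle u,v\rangle=P(s_0[u]s_0[v]),\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_m^2=P(\dot m_0[u]'\Sigma^{-1}\dot m_0[u]).$$

We extend $s_0$ and $\dot m_0$ to the completions under these norms.

Let the row vector $G_1$ be the $\phi$-score minus its projection on the closed span of the nuisance scores. Let $G$ be the $\theta$-derivative of $m$ at $\alpha_0$ minus its $\Sigma^{-1}$-weighted projection on the closed span of the $h$-derivatives. With $\Sigma_0(X)=\operatorname{Var}(\rho\mid X)$ at $\alpha_0$, set

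$$J_1=P(G_1'G_1),\qquad H=P(G'\Sigma^{-1}G),\qquad J_2^{-1}=H^{-1}P(G'\Sigma^{-1}\Sigma_0\Sigma^{-1}G)H^{-1}.\tag{2}$$

Theorem S5.1 claims the limits $N(0,J_1^{-1})$ for $\sqrt n(\hat\phi-\phi_0)$ and $N(0,J_2^{-1})$ for $\sqrt n(\hat\theta-\theta_0)$.

Two of its hypotheses need interpretation.

- We take $\mathcal M,\mathcal F_1,\mathcal F_2$ to be compact subsets of Song's Hölder classes. Assumption S4.5(i) requires compactness, and the injectivity imposed on the full classes is not preserved under limits.
- We apply the eigenvalue condition S5.10 to the sieve coefficients that the model leaves free. Without the normalizations, multiplying $f_1$ by a constant and dividing $f_2$ by it would leave the likelihood unchanged.

Throughout, $C$ is a generic constant and $\asymp$ means equality up to constant factors. We write $\Lambda$ for a fixed Hölder ball of order $\gamma>d_x/2$ on a cube containing the support of $X\in\mathbb R^{d_x}$. Vector functions belong to $\Lambda$ coordinatewise.

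## 3 Consistency and Convergence Rates

Fix $r_0>0$, and let $\mathcal N=\{\beta\in\mathcal B:\|\beta-\beta_0\|_s\le r_0\}$. Let $T_n$ be the span of $\mathcal B_n-\mathcal B_n$, with dimension $k_n$, and put $\mathrm{KL}(\beta)=P(\ell_{\beta_0}-\ell_\beta)$. Brackets give the corresponding assumptions of Song.

**Assumption 3.1**

(i) The data are i.i.d. The set $\mathcal B$ is convex and compact, and each $\mathcal B_n$ is convex. Each $f_\beta$ is a positive conditional density, and $P_\beta=P$ only at $\beta_0$. [S3.1–S3.8, S4.1, S4.5(i), S4.11(i)]

(ii) On $\mathcal B$, $|\ell_\beta-\ell_{\beta'}|\le b_0(D)\|\beta-\beta'\|_s$, with $Pb_0<\infty$. [S4.7(ii)]

(iii) On $\mathcal N$, $f_\beta$ is twice continuously differentiable in $\beta$. For some $b(D)$ with $\sup_{\beta\in\mathcal N}P_\beta b^4<\infty$,
$$|\dot f_\beta[u]|\le bf_\beta\|u\|_s,\qquad |\ddot f_\beta[u,v]|\le b^2f_\beta\|u\|_s\|v\|_s.\quad\text{[S5.9]}$$

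(iv) $\mathrm{KL}(\beta)\asymp\|\beta-\beta_0\|^2$ on $\mathcal N\cap\mathcal B_n$, uniformly in $n$. [S4.11(ii)]

(v) $k_n=o(n^{1/4})$, and $\|u\|_s\le C\sqrt{k_n}\,\|u\|$ on $T_n$. [S4.9(ii), S5.10]

We strengthen Song's conditions in two respects here. He assumes convexity only at $\beta_0$, and he takes the moment in (iii) only under $P$.

We take identification as given. For each $x_1$, Theorem 1 of Hu and Schennach (2008) gives uniqueness of the three factors in $f_\beta$ under five conditions: bounded densities, the exclusion restrictions displayed in that factorization, injective measurement and instrument operators, distinct outcome laws at distinct $y_2$, and a known functional that recovers $y_2$ from $f_1(\cdot\mid y_2,x_1)$. The parametrization of $g$ must also be one-to-one.

Part (v) follows from the bracketed assumptions. Let $u\in T_n$ have coefficient vector $c$. Assumption S5.10 bounds the basis functions in the strong norm and bounds their information matrix $\Omega$ from below. Hence
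$$\|u\|_s\le C\sqrt{k_n}\,|c|\le C\sqrt{k_n}\,\|u\|.$$
If $\xi_n$ is the supremum of the squared length of the basis vector, then also $|s_0[u]|\le Cb(1+\xi_n)^{1/2}|c|$. Thus $k_n\le C\operatorname{tr}\Omega\le C(1+\xi_n)$. Assumption S4.9(ii), which reads $k_n\xi_n^2\ln n=o(\sqrt n)$, now gives $k_n=o(n^{1/6})$.

**Assumption 3.2** (new) There are $\beta_n\in\mathcal B_n$ with
$$a_n:=\|\beta_n-\beta_0\|_s+\sqrt{k_n}\,\|\beta_n-\beta_0\|=o(n^{-1/4}).$$

Song requires only $\|\beta_n-\beta_0\|_s=o(1)$ and $\|\beta_n-\beta_0\|=o(n^{-1/4})$. Section 5 shows that asymptotic normality can fail even when $a_n=O(n^{-1/4})$.

**Assumption 3.3**

(i) $\mathcal A$ is compact, and $\|m(\alpha)\|_2$ is continuous in $\alpha$ and vanishes only at $\alpha_0$. [S4.2, S4.4(i), S4.6(ii)]

(ii) The eigenvalues of $\Sigma(x)$ are bounded above and away from zero, and $\sup_x|\hat\Sigma(x)-\Sigma(x)|=o_p(n^{-1/4})$. [S4.3]

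(iii) Some $\alpha_n\in\mathcal A_n$ satisfy $\|\alpha_n-\alpha_0\|_s\to0$ and $\|\alpha_n-\alpha_0\|_m=o(n^{-1/4})$. On a strong neighborhood of $\alpha_0$ in $\mathcal A_n$, $\|m(\alpha)\|_2\asymp\|\alpha-\alpha_0\|_m$, uniformly in $n$. [S4.4, S4.10]

**Assumption 3.4** (new; extends S4.6(iv)) For all $\alpha\in\mathcal A_n$ and $\beta\in\mathcal N$, we have $m(\cdot,\alpha,\beta)\in\Lambda$ and
$$\sup_x|m(x,\alpha,\beta)-m(x,\alpha,\beta_0)|\le C\|\beta-\beta_0\|_s.$$

**Theorem 3.1** *(i) Under Assumptions 3.1–3.2, $\|\hat\beta-\beta_0\|_s=o_p(n^{-1/4})$, and hence $\|\hat\beta-\beta_0\|=o_p(n^{-1/4})$.*

*(ii) Under Assumptions 3.1–3.4, $\|\hat\alpha-\alpha_0\|_s=o_p(1)$ and $\|\hat\alpha-\alpha_0\|_m=o_p(n^{-1/4})$.*

## 4 Asymptotic Normality

Let $\mathcal V_L$ be the set of first-stage directions $v$, in the completion, such that for every $n\ge L$ some $v_n$ satisfies

$$\beta_n\pm v_n/L\in\mathcal B_n,\qquad \|v_n-v\|\le Ln^{-1/4}.\tag{3}$$

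This is the approximation property that Assumption S5.4 demands of a representer.

The next three assumptions are imposed for every coordinate vector $\lambda$. Define $v^*$, $u^*$ and $w$ by
$$s_0[v^*]=G_1J_1^{-1}\lambda,\qquad \dot m_0[u^*]=GH^{-1}\lambda,\qquad w=\Sigma^{-1}GH^{-1}\lambda.$$
Since $G_1$ and $G$ are projection residuals,

$$\langle v^*,\beta-\beta_0\rangle=\lambda'(\phi-\phi_0),\qquad P(w'\dot m_0[\alpha-\alpha_0])=\lambda'(\theta-\theta_0).\tag{4}$$

**Assumption 4.1** $\phi_0$ is interior, $J_1$ is positive definite, and $v^*\in\mathcal V_L$ for some $L$. [S5.2, S5.4]

**Assumption 4.2** $H$ is finite and positive definite, and some directions $u_n$ satisfy $\|u_n-u^*\|_m=O(n^{-1/4})$. For every $\epsilon_n\to0$, the following hold uniformly over $\alpha\in\mathcal A_n$ with $\|\alpha-\alpha_0\|_s\le\epsilon_n$ and $\|\alpha-\alpha_0\|_m\le\epsilon_nn^{-1/4}$:

(i) $\dot m_\alpha[u_n]$ and $\dot m_0[u_n]$ lie in $\Lambda$ for large $n$, and $\|\dot m_\alpha[u_n]-\dot m_0[u_n]\|_2=o(n^{-1/4})$;

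(ii) $P\{w'(m(\alpha)-\dot m_0[\alpha-\alpha_0])\}=o(n^{-1/2})$.

[S5.1, S5.3, S5.5, S5.6; part (ii) is S5.7 integrated from $\alpha_0$ to $\alpha$.]

**Assumption 4.3** (new)

(i) With probability tending to one, $\hat\alpha+tu_n\in\mathcal A_n$ for all sufficiently small $|t|$.

(ii) For $\alpha$ near $\alpha_0$ and $\beta\in\mathcal N$, the derivative $\partial_\alpha m(x,\alpha,\beta)[u_n]$ exists and differs from $\dot m_\alpha[u_n](x)$ by at most $C\|\beta-\beta_0\|_s$.

(iii) For some $L$ and every $\alpha$ near $\alpha_0$, there is $v_\alpha\in\mathcal V_L$ with
$$\big|P\{w'(m(\cdot,\alpha,\beta)-m(\alpha))\}-\langle v_\alpha,\beta-\beta_0\rangle\big|\le C\|\beta-\beta_0\|_s^2\qquad(\beta\in\mathcal N).$$
Moreover, $\|v_\alpha-v_{\alpha_0}\|\to0$ as $\|\alpha-\alpha_0\|_s\to0$.

Part (i) makes a first-order condition available, as in the argument of Ai and Chen that Song invokes. Part (iii) is a deterministic condition. It says that the weighted moment is a smooth functional of $\beta$ whose derivative is bounded in the Fisher norm. Song has no counterpart to it. It is a real restriction, since the moment involves the latent $Y_2$.

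Let $\chi(D)$ be the vector whose $j$th coordinate is $s_0[v_{\alpha_0}]$, computed with $\lambda$ equal to the $j$th coordinate vector.

**Theorem 4.1** *(i) Under Assumptions 3.1, 3.2 and 4.1,*
$$\sqrt n(\hat\phi-\phi_0)=J_1^{-1}\sqrt n\,P_nG_1'+o_p(1)\ \xrightarrow{d}\ N(0,J_1^{-1}).$$

*(ii) Under Assumptions 3.1–3.4, 4.2 and 4.3,*
$$\sqrt n(\hat\theta-\theta_0)=-\sqrt n\,P_n\chi+o_p(1)\ \xrightarrow{d}\ N(0,V),\qquad V=P(\chi\chi').$$

The matrix $V$ is determined by first-stage scores, whereas $J_2^{-1}$ is determined by the latent residual $\rho$. The discrepancy enters at Song's Lemma A.7(iii), which replaces $\hat m(X_i,\alpha_0)$ by the $i$th residual inside a weighted average. Ai and Chen can do this because their $\hat m$ is a least squares projection of the residuals. The likelihood plug-in is not such a projection.

## 5 Counterexamples

### 5.1 An Explicit Model

On $[0,1]$, put $c_j(y)=\cos(\pi jy)$ and
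$$K(y,z)=1+2\sum_{j\ge1}4^{-j}c_j(y)c_j(z)\in[1/3,\,5/3].$$
There is no $X_1$, and $X$ is uniform on $[0,1]$. Take $\mathcal F_1=\mathcal F_2=\{K\}$. The outcome is $Y_1=(W,U)\in\{-1,1\}\times[0,1]$, with conditional density

$$g=\tfrac12\{1+tWc_1(Y_2)\}\{1+\eta(U)\},\qquad t=t(\beta)=\phi+\{\kappa-\eta(0)\}^2.$$

Here $\kappa=\sum_{j\ge1}\bar e_j$ with $\bar e_j=j^{-4}/10$, and
$$\Phi=[\tfrac14,\tfrac34],\qquad \mathcal M=\Big\{\sum_{j\ge1}e_jc_j:|e_j|\le\bar e_j\Big\}.$$
The true values are $\phi_0=1/2$ and $\eta_0=\sum_j\bar e_jc_j$, so $\eta_0(0)=\kappa$.

For the second stage, take $\hat\Sigma=\Sigma=1$ and
$$\rho=W-\theta c_1(Y_2)-h(Y_2),\qquad \Theta=[0,1],\qquad \mathcal H=\Big\{\sum_{j\ge2}d_jc_j:|d_j|\le j^{-4}\Big\}.$$
Then $\alpha_0=(1/2,0)$. Both sieves truncate the series at $j=k=\lceil n^\tau\rceil$.

**Proposition 5.1** *Let $1/14<\tau<1/6$. Read as in Section 2, all hypotheses of Theorem S5.1 hold in this model. Moreover:*

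*(i) If $\tau\le1/12$, then $\sqrt n(\hat\phi-\phi_0)$ does not converge to $N(0,J_1^{-1})$. If $\tau<1/12$, it tends to $-\infty$ in probability.*

*(ii) $\sqrt n(\hat\theta-\theta_0)$ has a centered normal limit with variance at most $17$, whereas $J_2^{-1}\ge24$.*

*(iii) With $\beta_n$ the truncation of $\beta_0$, we have $a_n\asymp n^{-3\tau}$, and every assumption of Sections 3 and 4 other than Assumption 3.2 holds. Thus Theorem 4.1 applies when $\tau>1/12$.*

### 5.2 An Obstruction for General Parameter Spaces

The failure of the second-stage variance does not depend on our choice of spaces, or on $f_1$ and $f_2$ being known. In the next statement, the dimension in the smoothness condition S4.7(iv) counts continuous coordinates only.

**Proposition 5.2** *For any model satisfying the hypotheses of Theorem S5.1(ii), there is another that satisfies them with the same parameter spaces, the same $\theta_0$ and the same estimator $\hat\theta$, but with a different $J_2$. The theorem therefore fails in at least one of the two models.*

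## 6 Summary and Concluding Remarks

Theorem S5.1 needs a stronger approximation condition in its first part and a different variance in its second. Under the assumptions of Sections 3 and 4, both corrected limits follow from one expansion of the sieve maximum likelihood estimator. The order in Assumption 3.2 cannot be relaxed from $o(n^{-1/4})$ to $O(n^{-1/4})$. We do not claim that the other added conditions are necessary, and we do not treat estimation of $V$.

## A Mathematical Appendix

We use outer probability where measurability is in question. Two textbook facts are needed.

**(E1)** Let $\{g_t\}$ be indexed by a set of diameter at most 4 in a $p$-dimensional normed space. Suppose that $|g_t|\le F$ and $|g_t-g_{t'}|\le F\|t-t'\|$. Then, with a universal constant,
$$E\sup_t|(P_n-P)g_t|\le C\|F\|_2\sqrt{p/n}.$$
This is Corollary 19.35 of van der Vaart (1998), since $(C/\epsilon)^p$ brackets of size $\epsilon\|F\|_2$ cover the class.

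**(E2)** If $Pw^2<\infty$, the class $w\Lambda$ is Donsker. Consequently, if $\hat g\in\Lambda$ is random and $\|\hat g\|_2=o_p(1)$, then $(P_n-P)(w\hat g)=o_p(n^{-1/2})$. See van der Vaart and Wellner (1996, Theorem 2.7.1) and van der Vaart (1998, Theorem 19.5 and Lemma 19.24).

For random $\hat g$ in a Hölder ball of order $\gamma$, it follows that

$$\|\hat g\|_n=o_p(n^{-1/4})\iff\|\hat g\|_2=o_p(n^{-1/4}).\tag{5}$$

Indeed, $|\hat g|^2$ lies in a larger Hölder ball, so $(P_n-P)|\hat g|^2=O_p(n^{-1/2})$. Either side of (5) then gives $\|\hat g\|_2=o_p(1)$, and (E2) improves the difference to $o_p(n^{-1/2})$.

For a nonrandom finite-dimensional space $T$ of directions, and for $r\le r_0$, define
$$Z_n(T)=\sup\{|P_ns_0[u]|:u\in T,\ \|u\|\le1\},$$
$$R_n(r)=\sup\{|(P_n-P)(s_\beta-s_0)[u]|:\beta\in\mathcal B_n,\ \|\beta-\beta_0\|_s\le r,\ u\in T_n,\ \|u\|_s\le1\}.$$

**Lemma A.1** *Under Assumption 3.1, for $\beta\in\mathcal N$ and $u$ in the span of $\mathcal B-\mathcal B$,*

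$$Ps_0[u]=0,\qquad |Ps_\beta[u]+\langle\beta-\beta_0,u\rangle|\le C\|\beta-\beta_0\|_s^2\|u\|_s.\tag{6}$$

*In addition, $EZ_n(T)^2\le\dim T/n$ and $ER_n(r)\le Cr\sqrt{k_n/n}$.*

**Proof of Lemma A.1** Assumption 3.1(iii) gives, for $\beta,\beta'\in\mathcal N$,

$$|s_\beta[u]-s_{\beta'}[u]|\le2b^2\|\beta-\beta'\|_s\|u\|_s.\tag{7}$$

For $u=\beta'-\beta$, integrating the Taylor expansion of $f_{\beta+tu}$ gives $1=1+tP_\beta s_\beta[u]+O(t^2)$. Hence $P_\beta s_\beta[u]=0$. By convexity, such $u$ span all directions.

Put $\delta=\beta-\beta_0$. Multiply
$$f_\beta=f_{\beta_0}+\dot f_{\beta_0}[\delta]+\int_0^1(1-t)\ddot f_{\beta_0+t\delta}[\delta,\delta]\,dt$$
by $s_\beta[u]$ and integrate. Since $P_{\beta'}b^3$ is bounded on $\mathcal N$,
$$0=Ps_\beta[u]+P(s_0[\delta]s_\beta[u])+O(\|\delta\|_s^2\|u\|_s).$$
By (7), replacing $s_\beta$ by $s_0$ in the middle term costs the same order. This proves (6).

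For an orthonormal basis $(u_j)$ of $T$ modulo null directions, $Z_n(T)^2=\sum_j(P_ns_0[u_j])^2$, and each term has mean $1/n$. Finally, by (7), the functions defining $R_n(r)$ satisfy (E1) with index $(\beta/r,u)$, dimension $2k_n$ and $F=2rb^2$. □

**Proof of Theorem 3.1** (i) A Lipschitz family over a compact set obeys the uniform law of large numbers. Therefore $\mathrm{KL}(\hat\beta)\le\mathrm{KL}(\beta_n)+o_p(1)=o_p(1)$. Continuity, compactness and identification give $\|\hat\beta-\beta_0\|_s=o_p(1)$.

Put $\Delta=\hat\beta-\beta_n$. Suppose that both $\hat\beta$ and $\beta_n$ are within strong distance $r\le r_0$ of $\beta_0$. Since $\hat\beta$ maximizes the likelihood,
$$\mathrm{KL}(\hat\beta)-\mathrm{KL}(\beta_n)\le\int_0^1(P_n-P)s_{\beta_n+t\Delta}[\Delta]\,dt\le\{Z_n(T_n)+C\sqrt{k_n}R_n(r)\}\|\Delta\|.$$
By Assumption 3.1(iv), the left side is at least $\|\Delta\|^2/C-C\|\beta_n-\beta_0\|^2$. Hence
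$$\|\Delta\|\le C\{\|\beta_n-\beta_0\|+Z_n(T_n)+\sqrt{k_n}R_n(r)\}.$$
Assumption 3.1(v) and Lemma A.1 now yield
$$\|\hat\beta-\beta_0\|_s\le Ca_n+O_p(k_nn^{-1/2})+O_p(rk_n^{3/2}n^{-1/2})=o_p(n^{-1/4})+o_p(rn^{-1/8}).$$
Taking $r=r_0$ gives the rate $o_p(n^{-1/8})$. We may therefore take $r=n^{-1/8}$, which gives $o_p(n^{-1/4})$. The weak rate follows from $\|u\|\le\|b\|_2\|u\|_s$.

(ii) Part (i) and Assumption 3.4 give $\hat m(\alpha)-m(\alpha)=o_p(n^{-1/4})$, uniformly in $x$ and $\alpha\in\mathcal A_n$. By minimality, Assumption 3.3 and Markov's inequality, with probability tending to one,

$$\|\hat m(\hat\alpha)\|_n\le C\|\hat m(\alpha_n)\|_n=o_p(n^{-1/4}).\tag{8}$$

By (5), the same rate holds for $\|\hat m(\hat\alpha)\|_2$, and so for $\|m(\hat\alpha)\|_2$. Assumption 3.3(i) gives consistency, and Assumption 3.3(iii) then gives the rate. □

**Lemma A.2** *Let Assumptions 3.1–3.2 hold, and fix $v\in\mathcal V_L$. If $\hat v$ lies in $\mathcal V_L$ with probability tending to one and $\|\hat v-v\|=o_p(1)$, then*
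$$\langle\hat v,\hat\beta-\beta_0\rangle=P_ns_0[v]+o_p(n^{-1/2}).$$

**Proof of Lemma A.2** *Fixed directions.* Choose $r_n=o(n^{-1/4})$ that bounds $\|\hat\beta-\beta_0\|_s$ with probability tending to one. By Lemma A.1, $R_n(r_n)+r_n^2=o_p(n^{-1/2})$. Thus (6) gives, uniformly over $u\in T_n$,

$$P_ns_{\hat\beta}[u]=P_ns_0[u]-\langle\hat\beta-\beta_0,u\rangle+o_p(n^{-1/2})\|u\|_s.\tag{9}$$

With $u=\Delta=\hat\beta-\beta_n$, every term on the right is $o_p(n^{-1/2})$.

Take $v_n$ as in (3). By convexity, the likelihood has nonpositive derivative at $\hat\beta$ toward each of the points $\beta_n\pm v_n/L$. Therefore
$$|P_ns_{\hat\beta}[v_n]|\le L\,P_ns_{\hat\beta}[\Delta]=o_p(n^{-1/2}).$$
Since $\mathcal B$ is bounded, $\|v_n\|_s\le CL$. Put $u=v_n$ in (9), and use $\|v_n-v\|\,\|\hat\beta-\beta_0\|=o_p(n^{-1/2})$. We obtain

$$\langle v,\hat\beta-\beta_0\rangle=P_ns_0[v_n]+o_p(n^{-1/2}),\qquad\text{uniformly over }v\in\mathcal V_L.\tag{10}$$

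For fixed $v$, Chebyshev's inequality allows us to replace $v_n$ by $v$. This proves the lemma when $\hat v=v$.

*Random directions.* By convexity, $z=\hat v-v$ lies in $\mathcal V_{2L}$. In view of (10), it remains to show that its approximants $z_n$ satisfy $P_ns_0[z_n]=o_p(n^{-1/2})$. We use dyadic chaining.

Choose integers $n_0\to\infty$, with $n_0\le n$, so slowly that $\|z\|\le n_0^{-1/4}$ with probability tending to one. Put $n_i=\min(2^in_0,n)$, stopping when $n$ is reached, and write
$$z_n=z_{n_0}+\sum_{i\ge1}(z_{n_i}-z_{n_{i-1}}).$$
Term $i\ge0$ has norm at most $Cn_i^{-1/4}$. It lies in the nonrandom space $T_{n_0}$ or $T_{n_i}+T_{n_{i-1}}$, whose dimension is at most $Cn_i^{1/4}$. By Lemma A.1, on the event above $\sqrt n\,|P_ns_0[z_n]|$ is bounded by a variable with mean at most
$$C\sum_in_i^{-1/4}n_i^{1/8}\le Cn_0^{-1/8}\to0.\qquad\square$$

**Proof of Theorem 4.1** (i) Apply Lemma A.2 with $\hat v=v=v^*$, and use (4). This gives the expansion one coordinate at a time. The central limit theorem gives the limit.

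(ii) Put $\hat w=\hat\Sigma^{-1}\partial_\alpha m(\cdot,\hat\alpha,\hat\beta)[u_n]$. By Assumption 4.3(i), the first-order condition $P_n\{\hat w'\hat m(\hat\alpha)\}=0$ holds with probability tending to one.

We have $\|\hat w-w\|_n=O_p(n^{-1/4})$. To see this, make four replacements in $\hat w$, each of which costs at most that order by Theorem 3.1 and the condition named:

- $\hat\beta$ by $\beta_0$, using Assumption 4.3(ii);
- $\hat\alpha$ by $\alpha_0$, using Assumption 4.2(i) and (5);
- $u_n$ by $u^*$, using Assumption 4.2 and Markov's inequality;
- $\hat\Sigma$ by $\Sigma$, using Assumption 3.3(ii).

The Cauchy–Schwarz inequality and (8) give $P_n\{w'\hat m(\hat\alpha)\}=o_p(n^{-1/2})$. By (E2), the same holds with $P$ in place of $P_n$. Consequently,
$$\begin{aligned}o_p(n^{-1/2})&=P\{w'm(\hat\alpha)\}+P\{w'(\hat m(\hat\alpha)-m(\hat\alpha))\}\\&=\lambda'(\hat\theta-\theta_0)+\langle v_{\hat\alpha},\hat\beta-\beta_0\rangle+o_p(n^{-1/2}).\end{aligned}$$
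The second line uses (4), Assumptions 4.2(ii) and 4.3(iii), and Theorem 3.1. By Lemma A.2, the inner product is $P_ns_0[v_{\alpha_0}]+o_p(n^{-1/2})$. The central limit theorem completes the proof. □

**Proof of Proposition 5.1**

*The model.* The operator with kernel $K$ fixes constants and multiplies $c_j$ by $4^{-j}$. Since $\kappa<0.11$, we have $|\eta|<0.11$ and $0\le t-\phi<1/20$.

Put $q=E[c_1(Y_2)\mid Y_2^*,X]$. Up to a term free of $\beta$,

$$\ell_\beta=\ln(1+tWq)+\ln(1+\eta(U)).\tag{11}$$

For $Q=c_1(X)+c_1(Y_2^*)$, direct integration gives $E[qQ]=1/4$ and $EQ^2=17/16$. Hence $Eq^2\ge1/17$, and $\beta_0$ is identified.

At $\beta_0$, the derivative of $t$ in $\eta$ vanishes. The scores for $\phi$ and $\eta$ are therefore independent, and
$$J_1=E\frac{q^2}{1-q^2/4}\ge\frac1{17},\qquad \|\beta-\beta_0\|^2=J_1(\phi-\tfrac12)^2+\int\frac{(\eta-\eta_0)^2}{1+\eta_0}.$$
In the second stage,

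$$m(x,\alpha,\beta)=\tfrac14(t-\theta)c_1(x)-\sum_{j\ge2}4^{-j}d_jc_j(x),\tag{12}$$

so that $G=-c_1/4$ and $H=1/32$.

*Song's hypotheses.*

- **S3.1–S3.8.** The densities are bounded above and away from zero, and the exclusion restrictions hold by construction. The operators $K$ and $K^2$ are injective on $L^1$, because they annihilate no cosine coefficient. The function $c_1$ is strictly monotone and $t>0$. The functional $f\mapsto\pi^{-1}\arccos(4\int c_1f)$ recovers $y_2$ from $K(\cdot,y_2)$. The kernel $K$ is smooth, and $\mathcal M$ and $\mathcal H$ are bounded in every Hölder norm of order less than 3.

- **S4.1–S4.5.** The supports are bounded, and the parameter sets are convex and compact. Equation (12) identifies $\alpha_0$. Truncation has strong error $O(k^{-3})$. Its weak error is $O(4^{-k})$ in the second stage and $O(k^{-7/2})$ in the first. Assumption S4.5(iii) leaves the exponent free, and $k^{-7/2}=o(n^{-1/4})$ because $\tau>1/14$.

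- **S4.6, S4.10, S5.1, S5.3, S5.5–S5.8.** The residual is bounded and affine in $\alpha$, and (12) is smooth in $x$. Also $\Sigma_0=1-\frac14E[c_1(Y_2)^2\mid X]\ge3/4$. The representer $u^*=(32,0)$ needs no approximation.

- **S4.7, S5.9, S5.11.** By (11), $\ell_\beta$ is a smooth function of $(\phi,\eta(0),\eta(U))$ with bounded derivatives of every order. As a function of the data, it is bounded in the Hölder norm of order $5/2>4/2$.

- **S4.8, S4.9.** The sieves are bounded sets of dimension at most $k+1$, which gives the entropy bounds. Also $\xi_n\le k+1$, and $k^3\ln n=o(\sqrt n)$ because $\tau<1/6$.

- **S5.2, S5.4, S5.10.** The value $\phi_0$ is interior, and $v^*=(J_1^{-1},0)$ needs no approximation. The information matrix has two diagonal blocks: $J_1$, and the Gram matrix of the cosines with weight $1/(1+\eta_0)$. Its eigenvalues are bounded away from zero.

- **S4.11.** Both factors in (11) are bounded above and away from zero, so $\mathrm{KL}(\beta)\asymp(t-\frac12)^2+\int(\eta-\eta_0)^2$. Since $0\le\bar e_j-e_j\le2\bar e_j$,
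$$t-\phi=\Big\{\sum_j(\bar e_j-e_j)\Big\}^2\le\max_j(\bar e_j-e_j)\Big\{\sum_j\sqrt{2\bar e_j}\Big\}^2\le C\Big\{\int(\eta-\eta_0)^2\Big\}^{1/2}.$$
We may thus replace $t$ by $\phi$, and $\mathrm{KL}(\beta)\asymp\|\beta-\beta_0\|^2$.

*Part (i).* Let $\tilde t$ maximize $P_n\ln(1+tWq)$ over $[1/4,4/5]$. This is a smooth, strictly concave, one-parameter likelihood, so $\sqrt n(\tilde t-\frac12)\to N(0,J_1^{-1})$ in distribution.

When $\tilde t\in[3/10,3/4]$, the value $t=\tilde t$ is attainable for every $\eta$. By (11), $t(\hat\beta)=\tilde t$ with probability tending to one. Every sieve element satisfies
$$\kappa-\eta(0)\ge\sum_{j>k}\bar e_j\ge\frac{1}{30(k+1)^3}.$$
Hence, with probability tending to one,
$$\sqrt n(\hat\phi-\phi_0)\le\sqrt n(\tilde t-\tfrac12)-\frac{\sqrt n}{900(k+1)^6}.$$
The subtracted quantity tends to $1/900$ if $\tau=1/12$, and to infinity if $\tau<1/12$.

*Part (ii).* By (12), the second-stage criterion vanishes at $(t(\hat\beta),0)$. On the sieve, (12) is a polynomial of degree at most $k$ in $c_1(x)$. For $n>k$, this minimizer is therefore almost surely unique. Thus $\hat\theta=t(\hat\beta)$, whose asymptotic variance is $J_1^{-1}\le17$. On the other hand, (2) gives
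$$J_2^{-1}=\frac{P(G^2\Sigma_0)}{H^2}\ge\frac34\cdot32=24.$$

*Part (iii).* Truncation gives $a_n\asymp k^{-3}+\sqrt k\,k^{-7/2}\asymp n^{-3\tau}$. The checks above, together with (12), cover Assumptions 3.1, 3.3, 3.4, 4.1, 4.2 and 4.3(ii). Assumption 4.3(i) holds with $u_n=u^*$, because $\hat\theta\in[1/4,4/5]$ is interior. Finally, $w=-8c_1$, and (12) gives
$$P\{w(m(\cdot,\alpha,\beta)-m(\alpha))\}=-(\phi-\phi_0)-\{\eta(0)-\eta_0(0)\}^2.$$
So Assumption 4.3(iii) holds with $v_\alpha=-v^*$. The resulting $V=J_1^{-1}$ agrees with the direct calculation in part (ii). □

**Proof of Proposition 5.2** Append to $Y_1$ a fair sign $\varepsilon$, independent of everything else, and multiply $g$ by $1/2$. Replace $\rho$ by $\rho+\varepsilon\iota$, where $\iota$ is a coordinate vector. Keep $\Sigma$ and $\hat\Sigma$.

The log likelihood changes by a constant, and $m(x,\alpha,\beta)$ is unchanged for every $\alpha$ and $\beta$. Both estimators are therefore unchanged, as are the scores, norms, sieves and representers. The identification conditions are unaffected. The moment, envelope and smoothness conditions survive the addition of a bounded term that is free of the parameters. Thus all hypotheses still hold.

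However, $\Sigma_0$ becomes $\Sigma_0+\iota\iota'$, so $J_2^{-1}$ increases by
$$H^{-1}P(G'\Sigma^{-1}\iota\iota'\Sigma^{-1}G)H^{-1}.$$
If this vanished for every $\iota$, we would have $G=0$ almost surely, contradicting the positive definiteness of $H$. □
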